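# Optimal Rate of Kernel Regression in Large Dimensions for Sub-Gaussian and Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n\asymp d^\gamma$ covariates are uniform on the sphere, the minimax risk over the RKHS ball of an inner-product kernel has order $d^{-\min\{\gamma-p,\,p+1\}}$, where $p=\lfloor\gamma/2\rfloor$. The periodic plateaus of this exponent have been explained by spherical harmonics. We prove that the same rate holds, up to constants, for every design in the unit ball with covariance of order $I/d$ that has sub-Gaussian marginals or is centered and log-concave. No independence, symmetry or property of the eigenfunctions is assumed. The result follows from a two-sided estimate, valid for arbitrary covariance, that compares the Mercer eigenvalues with the monomials in the covariance eigenvalues. The sub-Gaussian tail is a sharp threshold: for every $\beta<2$, some isotropic designs with $\psi_\beta$ marginals have a polynomially larger risk on every plateau after the first. We also find the exact worst-case rate for sub-exponential designs, which has no plateau for $\gamma>2$. This slower rate is also the exact worst-case rate of early stopping over sub-Gaussian designs.

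**Keywords:** kernel regression · high-dimensional statistics · minimax rates · Mercer eigenvalues

## 1 Introduction

Let $(X_i,Y_i)$, $i\le n$, be independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$. Nonparametric regression asks for an estimator $\hat f$ of $f_\star(x)=\mathbb E[Y\mid X=x]$ with small *excess risk*
$$\|\hat f-f_\star\|_{L^2}^2=\mathbb E_X\big[(\hat f(X)-f_\star(X))^2\big].$$
Kernel methods are a classical answer, and they also describe wide neural networks in the lazy regime [2]. For fixed $d$, their optimal rates follow from the decay of the Mercer eigenvalues, and both ridge regression and early stopping attain these rates [3, 4].

When $n\asymp d^\gamma$, one must know how the eigenvalues depend on $d$. For inner-product kernels and the uniform law on the sphere, spherical harmonics give about $d^k$ eigenvalues of order $d^{-k}$ [5]. From this, Lu, Zhang, Li, Xu and Lin [1] obtained the minimax exponent $\min\{\gamma-p,p+1\}$ and showed that early-stopped gradient flow attains it. The exponent is constant on each interval $[2p+1,2p+2]$, which they call periodic plateau behavior. They link this behavior to the harmonic blocks. They also point out that little is known about Mercer decompositions on general domains in growing dimension, and they leave other data distributions open.

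This paper determines which of these conclusions depend on the sphere. The minimax curve does not: sub-Gaussian tails of the one-dimensional marginals are enough to produce it. The optimality of early stopping does depend on finer properties of the design.

### 1.1 Related works

The spherical rates were extended to source conditions and general spectral algorithms in [6, 7]. Results beyond the sphere are of two kinds.

The first kind assumes the spectral structure. Lu, Lin, Xia and Huang [8] treat general domains under spectral scaling, hypercontractivity and concentration hypotheses. The deterministic equivalents of [10] take the eigenvalues as input and require concentration of the eigenfunctions.

The second kind derives the structure from independence. Liang, Rakhlin and Zhai [11] use independent coordinates. Zhou, Li, Cheng and Lin [9] recover the plateaus for product kernels on product measures. The closest result to ours is by Wortsman and Loureiro [12]. They show that, for Gaussian data, the eigenvalues are comparable to the monomials in the covariance eigenvalues. They note that independent entries can also be handled, and they leave general sub-Gaussian data to future work. See [13] for ridge regression under power-law covariances, and [14] for the same monomials as an empirical model of real data.

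Our probabilistic input is a Gaussian coupling due to Hua, Song and Tudose [16], combined with van Handel's form of Talagrand's comparison theorem [15]. Chen and Sanz-Alonso [17] used this coupling to write a polynomial of a sub-Gaussian vector as a conditional Gaussian polynomial plus corrections. We borrow that starting point. Section 5 explains why we need a different estimate.

### 1.2 Our contribution

*Eigenvalues and rates for general designs.* Theorem 3.1 determines the Mercer eigenvalues for sub-Gaussian and log-concave designs with arbitrary covariance. It loses only constant factors in value and in index. Theorem 3.2 then gives the minimax rate as an explicit function of the covariance. The main tool is a new inequality for moment matrices (Theorem 4.2).

*A sharp tail threshold.* Theorem 3.5 shows that no weaker tail condition of type $\psi_\beta$ gives the spherical curve.

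*The worst case for early stopping.* Theorem 3.6 gives the exact worst-case risk of early stopping. For isotropic designs and $\gamma>2$, the exponents $\zeta$ in the rate $d^{-\zeta}$ are as follows, where $\zeta_0=\min\{\gamma-p,p+1\}$ and $\zeta_{1/2}=\min\{\gamma-p,(\gamma+p+1)/3\}$.

| Designs | Minimax risk | Best early stopping |
|---|---|---|
| Uniform on the sphere [1] | $\zeta_0$ | $\zeta_0$ |
| Sub-Gaussian | $\zeta_0$, every design | $\zeta_{1/2}$, worst design |
| Sub-exponential | $\zeta_{1/2}$, worst design | $\zeta_{1/2}$, worst design |

### 1.3 Notations

For $\alpha\in\mathbb N_0^d$, put $|\alpha|=\sum_i\alpha_i$ and $z^\alpha=\prod_iz_i^{\alpha_i}$. A set $S\subset[d]$ is identified with its indicator multi-index. We write $\lambda_j(M)$ for the $j$-th largest eigenvalue of $M$. The symbol $\preceq$ denotes the positive semidefinite order, for operators and for kernels. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\Phi,L,Q,s,\gamma,\theta,\beta$ and on the constants implicit in the hypotheses. In particular, they are uniform over $d$, $n$ and the design. Statements about $n\asymp d^\gamma$ concern sufficiently large $d$.

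## 2 Preliminaries

We observe $Y_i=f_\star(X_i)+\epsilon_i$. The covariates are i.i.d. with law $\rho$ on the closed unit ball of $\mathbb R^d$, and the noise is independent $N(0,1)$. Another fixed noise level changes only the constants.

**Assumption 1.** $K(x,x')=\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ is fixed, all $a_j>0$, and $\kappa:=\Phi(1)<\infty$.

Fix $L\ge1$.

**Assumption 2.** In some orthonormal basis, $X=(\sqrt{\sigma_1}Z_1,\dots,\sqrt{\sigma_d}Z_d)$, where $1>\sigma_1\ge\dots\ge\sigma_d>0$ and one of the following holds.

- **(SG)** $\mathbb P(|\langle Z,v\rangle|>t)\le2e^{-t^2/(2L^2)}$ for all unit vectors $v$ and all $t>0$.
- **(P)** $\mathbb EZ=0$, and $\operatorname{Var}g(Z)\le L^2\,\mathbb E|\nabla g(Z)|^2$ for all locally Lipschitz $g$.

In both cases there are constants $C_k$, depending only on $k$ and $L$, such that
$$\mathbb E|\langle Z,v\rangle|^k\le C_k|v|^k.\tag{1}$$
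Lower bounds also require that the $\sigma_i$ do not overstate the size of $X$.

**Assumption 3.** Either (a) $\mathbb EZ^{2\alpha}\ge L^{-|\alpha|}$ for all $\alpha$, or (b) $\sigma_1=\dots=\sigma_d$ and $\mathbb E|Z|^2\ge d/L$.

**Remark 2.1.** If every $Z_i$ has a density bounded by $M$, then $\mathbb E\log|Z_i|\ge-\log(2eM)$, and Jensen's inequality gives 3(a). Now let $\rho$ be any centered log-concave law with a density, such as the uniform law on a convex body. Take the $\sigma_i$ to be its covariance eigenvalues. Then $Z$ is isotropic and log-concave, so its one-dimensional marginal densities are bounded by $1$. Condition (P) holds with an absolute $L$ by the Kannan–Lovász–Simonovits theorem [18, Theorem 1.1]. Thus Assumptions 2 and 3 hold. This is our only use of [18].

Let $\mathcal H$ be the RKHS of $K$ on the ball, and let $T_K$ be the integral operator on $L^2=L^2(\rho)$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues, padded with zeros, and $\phi_j$ for its eigenfunctions. Note that $\lambda_1\ge a_0$. For $s>0$, put
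$$\mathcal B_s=\Big\{\sum_{\lambda_j>0}f_j\phi_j:\ \sum_j\lambda_j^{-s}f_j^2\le1\Big\},\qquad R_n(\rho,s)=\inf_{\hat f}\sup_{f_\star\in\mathcal B_s}\mathbb E\|\hat f-f_\star\|_{L^2}^2 .$$
The class $\mathcal B_1$ is the unit ball of $\mathcal H$, viewed in $L^2$.

Kernel gradient flow is defined by $f_0=0$ and $\dot f_t=-\frac1n\sum_i(f_t(X_i)-Y_i)K(X_i,\cdot)$. Its best risk is
$$G_n(\rho)=\inf_{\hat t}\sup_{\|f_\star\|_{\mathcal H}\le1}\mathbb E\|f_{\hat t}-f_\star\|_{L^2}^2 .$$
Here $\hat t\in[0,\infty]$ may be any measurable function of $\rho$ and the covariates. This includes the stopping rules of [1, 4].

## 3 Main results: optimal rates beyond the sphere

Let $1=\nu_1\ge\nu_2\ge\cdots$ list the monomials $\sigma^\alpha$, $\alpha\in\mathbb N_0^d$, with multiplicity.

**Theorem 3.1 (Mercer eigenvalues).** *Suppose that Assumptions 1 and 2 hold, and fix an integer $Q\ge1$. There are constants $c,C$, depending only on $\Phi,L,Q$, with the following properties.*

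*(i) If Assumption 3 holds and $\nu_m\ge\sigma_1^Q$, then $\lambda_{\lceil cm\rceil}\ge c\,\nu_m$.*

*(ii) For every $m\ge1$, $\lambda_{2m-1}\le C\max\{\nu_m,\sigma_1^Q\}$.*

For a non-increasing sequence $w$ tending to zero, define
$$r_n(w,s)=\max_{m\ge1}\min\{w_m^s,\ m/n\}.$$
Note that $r_n(\nu,s)\ge1/n$. The condition on $n$ below is the polynomial regime, with $1/\sigma_1$ in the role of the dimension.

**Theorem 3.2 (Minimax rate).** *Suppose that Assumptions 1 and 2 hold, $s>0$, and $n\le\sigma_1^{-Qs}$.*

*(i) If Assumption 3 holds, then $R_n(\rho,s)\ge c\,r_n(\nu,s)$.*

*(ii) $R_n(\rho,s)\le C\{r_n(\nu,s)+n^{-s}\}$. For $s\ge1$, the last term can be dropped, so the two bounds match.*

*(iii) For $s=1$, one estimator, which uses neither $\rho$ nor the $\sigma_i$, has risk at most $C\{r_n(\nu,1)+(\log n)/n\}$ over the unit ball of $\mathcal H$.*

**Corollary 3.3 (The spherical curve is universal).** *Suppose that Assumption 1 holds, that $\sqrt d\,X$ satisfies (SG) or (P), and that $\mathbb E|X|^2\ge1/L$. Let $n\asymp d^\gamma$ and $p=\lfloor\gamma/(s+1)\rfloor$. If $s\ge1$, or if $0<s<1$ and $\gamma\ge p+1$, then*
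$$R_n(\rho,s)\asymp d^{-\min\{\gamma-p,\ s(p+1)\}}.$$

From now on $s=1$ and $p=\lfloor\gamma/2\rfloor$. The remaining results all involve one family of exponents,
$$\zeta_\theta(\gamma)=\min\Big\{\gamma-p,\ \frac{\theta\gamma+(1-\theta)(p+1)}{1+\theta}\Big\},\qquad 0\le\theta<1 .$$
The curve $\zeta_0$ is the spherical one. For $\theta>0$, the curve $\zeta_\theta$ is strictly increasing, and $\zeta_\theta<\zeta_0$ exactly on the intervals $(2p+1-\theta,\,2p+2)$.

**Corollary 3.4 (Power-law covariance).** *Suppose that Assumptions 1 and 2 hold with $\sigma_i\asymp d^{\theta-1}i^{-\theta}$, where $0<\theta<1$, and that $\mathbb EZ_i^2\ge1/L$ for all $i$. If $n\asymp d^\gamma$, then*
$$c\,d^{-\zeta_\theta(\gamma)}\le R_n(\rho,1)\le C\,d^{-\zeta_\theta(\gamma)}(\log d)^C .$$

We next weaken the tail condition. Fix $L\ge3$. For $1\le\beta\le2$, let $\mathcal P_\beta$ be the set of laws on the unit sphere for which $Z=\sqrt d\,X$ satisfies
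$$\mathbb EZ=0,\qquad\mathbb EZZ^\top=I,\qquad\|\langle Z,v\rangle\|_{L^k}\le Lk^{1/\beta}\quad(k\ge1,\ |v|=1).$$
Thus $\mathcal P_2$ is the sub-Gaussian class, to which Corollary 3.3 applies, and $\mathcal P_1$ is the sub-exponential class.

**Theorem 3.5 (The tail condition is sharp).** *Suppose that Assumption 1 holds and $n\asymp d^\gamma$ with $\gamma>2$.*

*(i) For $1\le\beta<2$ and $\theta=1/\beta-1/2$, we have $\sup_{\rho\in\mathcal P_\beta}R_n(\rho,1)\ge c\,d^{-\zeta_\theta(\gamma)}$.*

*(ii) $\sup_{\rho\in\mathcal P_1}R_n(\rho,1)\asymp d^{-\zeta_{1/2}(\gamma)}$.*

**Theorem 3.6 (Early stopping).** *Under the same hypotheses,*
$$\sup_{\rho\in\mathcal P_2}G_n(\rho)\asymp\sup_{\rho\in\mathcal P_1}G_n(\rho)\asymp d^{-\zeta_{1/2}(\gamma)} .$$

**Remark 3.7.** Take $\gamma=3$. The minimax risk is of order $d^{-2}$ for every design in $\mathcal P_2$. For some of these designs, early stopping cannot do better than $d^{-5/3}$. The estimator of Theorem 3.2(iii) attains $d^{-2}$ on all of them.

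**Remark 3.8.** Theorem 3.1 cannot hold without a change of index. Section A.5 gives a design in $\mathcal P_2$ with $\lambda_{d+2}\ge c/d$, although $\nu_{d+2}=d^{-2}$.

## 4 Bounds for moment matrices and general designs

This section states the tools behind Section 3. The first concerns random vectors only.

**Definition 4.1.** The *shadow* of a finite set $A\subset\mathbb N_0^d$ is $\partial A=\{\alpha-e_i:\alpha\in A,\ \alpha_i\ge1\}$. The *degree* of $A$ is $\max_{\alpha\in A}|\alpha|$. Put $\xi_A(z)=(z^\alpha)_{\alpha\in A}$ and $\Gamma_A=\mathbb E\,\xi_A(Z)\xi_A(Z)^\top$.

**Theorem 4.2 (Shadow inequality).** *Let $Z$ satisfy (SG) or (P). There is a constant $C_0$, depending only on $L$ and $Q$, such that for every $A$ of degree at most $Q$ and every $m\le|A|$,*
$$\sum_{j\le m}\lambda_j(\Gamma_A)\le C_0\,(m+|\partial A|).$$

So $\Gamma_A$ is a bounded matrix plus a matrix whose trace is of order at most $|\partial A|$. For instance, the moment matrix of all monomials of degree $q$ has size of order $d^q$, but only $O(d^{q-1})$ of its eigenvalues exceed a fixed constant. The inequality also gives lower bounds, because it prevents a few eigenvalues from carrying the whole trace.

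**Lemma 4.3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Let $A\ne\emptyset$ have degree at most $Q$, with $\partial A\subset A$. Suppose that $\operatorname{tr}\Gamma_B\ge c_0|B|$ for $B=A,\partial A,\partial^2A,\dots$. Then $\lambda_{\lceil c|A|\rceil}\ge c\min_{\alpha\in A}\sigma^\alpha$, where $c$ also depends on $c_0$.*

*(ii) If $\sum_{i\le k}\mathbb EZ_i^2\ge k/L$ and $0\le q\le Q$, then $\lambda_{\lceil ck^q\rceil}\ge c\,\sigma_k^q$.*

The passage from eigenvalues to risk is a random-design version of the classical theory of ellipsoids [22]. We claim no novelty for it, and we include a proof that does not involve the eigenfunctions.

**Proposition 4.4.** *Under Assumption 1, for every $\rho$ on the ball and every $s>0$,*
$$c\,r_n(\lambda,s)\le R_n(\rho,s)\le C\{r_n(\lambda,s)+n^{-\min\{s,1\}}\}.$$
*For $s=1$, an estimator that does not use $\rho$ has risk at most $C\{r_n(\lambda,1)+(\log n)/n\}$.*

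## 5 Interpretation and comparison

### 5.1 The origin of the plateau

The spherical spectrum has two properties. First, only $O(d^p)$ eigenvalues exceed $Cd^{-(p+1)}$. Second, no eigenvalue lies at an intermediate scale between $d^{-(p+1)}$ and $d^{-p}$.

The plateau uses only the first property, which Theorem 3.1 extends to all sub-Gaussian designs. The optimality of early stopping uses the second, which can fail. A single eigenvalue inside the gap forces gradient flow to run longer, and the flow then fits noise in the next block of about $d^{p+1}$ directions.

### 5.2 Comparison with moment bounds

In the isotropic case, (1) alone gives $\sum_{j>Cd^p}\lambda_j^2\le Cd^{-(p+1)}$. At indices of order $d^p$, this yields only $\lambda_j\le Cd^{-p-1/2}$, which exceeds the bound of Theorem 3.1 by a factor $\sqrt d$. Theorem 3.5 shows that no argument using a fixed number of marginal moments can give the plateau.

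The polynomial moment bound of [17, Theorem 2.3] does use the full sub-Gaussian condition. For the monomials of degree $q$, it bounds the sum in Theorem 4.2 by $Cmd^{\lfloor q/2\rfloor}$. This is sharp for $m=1$. The plateau depends on the range $m\gtrsim d^{q-1}$, where we need the additive bound $C(m+d^{q-1})$.

## 6 Conclusion and future work

For non-degenerate sub-Gaussian and log-concave designs, the covariance determines the order of the Mercer eigenvalues and of the minimax risk in the polynomial regime. The spherical curve is the isotropic case of this statement. It fails under every heavier $\psi_\beta$ tail, and early stopping need not attain it.

Three questions remain open here. For $1<\beta<2$, we have no upper bound matching Theorem 3.5(i). For $s<1$, the bounds of Theorem 3.2 differ when $n^{-s}$ dominates. Finally, our lower bounds use positive Taylor coefficients, so only the upper bounds cover kernels with vanishing coefficients, such as the two-layer ReLU tangent kernel.

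# Supplement

Appendix A uses the results of Section 4, which are proved independently in Appendix B. Appendix C states the external results.

## A Proof of Theorems in Section 3

### A.1 Proof of Theorem 3.1

**(i)** The set $A=\{\alpha:\sigma^\alpha\ge\nu_m\}$ has at least $m$ elements, has degree at most $Q$, and contains its shadow. Under 3(a), apply Lemma 4.3(i) with $c_0=L^{-Q}$. Under 3(b), we have $\nu_m=\sigma_d^q$ for some $q\le Q$, and $m\le\binom{d+q}q\le(2d)^q$. Apply Lemma 4.3(ii) with $k=d$.

**(ii)** Put $u=\max\{\nu_m,\sigma_1^Q\}$ and $A=\{\alpha:\sigma^\alpha>u\}$. Then $|A|\le m-1$, and every element of $A$ has degree less than $Q$. Let $F$ be the set of minimal elements of $\mathbb N_0^d\setminus A$ in the coordinatewise order. Minimality gives $\partial F\subset A$. Hence $F$ has degree at most $Q$, and $|\partial F|\le m$.

Expand $K(x,x')=\sum_\alpha\omega_\alpha x^\alpha x'^\alpha$, where $\omega_\alpha=a_{|\alpha|}|\alpha|!/\alpha!$. Split it as $K=K_{\rm in}+K_{\rm mid}+K_{\rm high}$. The three parts collect the terms with $\alpha\in A$, with $\alpha\notin A$ and $|\alpha|\le2Q$, and with $|\alpha|>2Q$. The first part has rank at most $m-1$.

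*The high part.* Let $X'$ be an independent copy of $X$. Given $X'$, we have $\langle X,X'\rangle=\langle Z,v\rangle$ with $|v|^2\le\sigma_1$. The Hilbert–Schmidt bound and (1) give
$$\|T_{K_{\rm high}}\|\le\kappa\,\big(\mathbb E\langle X,X'\rangle^{4Q}\big)^{1/2}\le C\sigma_1^Q.\tag{2}$$

*The middle part.* Write $z_i=x_i/\sqrt{\sigma_i}$. Each $\alpha\notin A$ can be written as $\eta+\delta$ with $\eta\in F$ and $\delta\in\mathbb N_0^d$. Then $x^\alpha x'^\alpha=\sigma^\eta\,z^\eta z'^\eta\,x^\delta x'^\delta$, and $\sigma^\eta\le u$. Comparing terms gives
$$K_{\rm mid}\preceq Cu\,K_F\cdot K_0,\qquad K_F=\langle\xi_F(z),\xi_F(z')\rangle,\qquad K_0=\sum_{|\delta|\le2Q}x^\delta x'^\delta ,$$
where the product of kernels is pointwise. On the ball, $K_0(x,x)\le\sum_{j\le2Q}|x|^{2j}\le2Q+1$.

Let $\Pi$ be the spectral projection of $\Gamma_F$ onto the eigenvalues above $2C_0$. Theorem 4.2 gives
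$$\operatorname{tr}(\Pi\Gamma_F)\le C_0\operatorname{rank}\Pi+C_0m\le\tfrac12\operatorname{tr}(\Pi\Gamma_F)+C_0m .$$
Write $K_F=K_1+K_2$, where $K_1$ has feature map $(I-\Pi)\xi_F$ and $K_2$ has feature map $\Pi\xi_F$. An integral operator has the same nonzero eigenvalues as the second-moment matrix of its feature map. Hence $\|T_{K_1}\|\le2C_0$ and $\operatorname{tr}T_{K_2}\le2C_0m$.

Both bounds survive multiplication by $K_0$. For $g\in L^2$,
$$\langle g,T_{K_1K_0}g\rangle=\sum_{|\delta|\le2Q}\langle x^\delta g,T_{K_1}(x^\delta g)\rangle\le2C_0(2Q+1)\|g\|_{L^2}^2 ,$$
and $\operatorname{tr}T_{K_2K_0}=\mathbb E[K_2(X,X)K_0(X,X)]\le2C_0(2Q+1)m$.

Altogether, $T_K\preceq T_{K_{\rm in}}+CuI+E$, where $E\succeq0$ and $\operatorname{tr}E\le Cum$. Weyl's inequality gives
$$\lambda_{2m-1}\le\lambda_m(T_{K_{\rm in}})+Cu+\lambda_m(E)\le0+Cu+\operatorname{tr}E/m\le Cu.\qquad\square$$

**Remark A.1.** Theorem 3.1 also holds for unbounded designs, including Gaussian ones, if $\Phi$ is entire, $\sum_i\sigma_i\le1$ and $\mathbb EK(X,X)^2\le L$. Part (i) does not use the support. For (ii), run the proof on $K$ restricted to a ball of radius $CL$. Under (SG) or (P), concentration of the norm bounds the probability of the complement by $Ce^{-c/\sqrt{\sigma_1}}$. By Cauchy–Schwarz, the complement changes the operator $\Lambda$ of Appendix C by at most $C\sigma_1^Q$ in trace norm.

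### A.2 Proof of Theorem 3.2

We have $\sigma_1^{Qs}\le1/n\le r_n(\nu,s)$. For $j\in\{2m-1,2m\}$, Theorem 3.1(ii) therefore gives
$$\min\{\lambda_j^s,j/n\}\le C\min\{\max(\nu_m^s,1/n),\,m/n\}\le Cr_n(\nu,s).$$
Thus $r_n(\lambda,s)\le Cr_n(\nu,s)$.

An index $m$ attaining $r_n(\nu,s)$ has $\nu_m^s\ge1/n$, so $\nu_m\ge\sigma_1^Q$. Under Assumption 3, Theorem 3.1(i) then gives $r_n(\lambda,s)\ge c\,r_n(\nu,s)$. All three claims now follow from Proposition 4.4. $\square$

### A.3 Proof of Corollaries 3.3 and 3.4

For Corollary 3.3, take $\sigma_i=1/d$. Assumption 3(b) holds, and
$$r_n(\nu,s)=\max_{k\ge0}\min\Big\{d^{-ks},\ \tbinom{d+k}{k}/n\Big\}\asymp\max\{d^{p-\gamma},\ d^{-s(p+1)}\}.$$
If $\gamma\ge p+1$, then $n^{-s}\le Cd^{-s(p+1)}$. Apply Theorem 3.2 with $Q>\gamma/s$.

For Corollary 3.4, put $q=p+1$ and $\zeta=\zeta_\theta(\gamma)$. Lemma 4.3(ii), with $k=d$ and degree $p$, gives $r_n(\lambda,1)\ge cd^{p-\gamma}$. This settles the lower bound if $\gamma\le2p+1-\theta$. Otherwise, the number
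$$a=\frac{\gamma-q(1-\theta)}{q(1+\theta)}$$
lies in $(0,1)$. For $k=\lceil d^a\rceil$, we have $\sigma_k^q\asymp k^q/n\asymp d^{-\zeta}$. Lemma 4.3(ii) and Proposition 4.4 again give the lower bound.

For the upper bound, let $N$ be the number of $\alpha$ with $\sigma^\alpha>d^{-\zeta}$. Then $r_n(\nu,1)\le\max\{d^{-\zeta},N/n\}$. Degrees at most $p$ contribute at most $Cd^p\le Cd^{\gamma-\zeta}$ to $N$. A monomial $\sigma_{i_1}\cdots\sigma_{i_l}>d^{-\zeta}$ with $l\ge q$ has bounded degree $l$, and
$$i_1\cdots i_l\le Cd^{(\zeta-q(1-\theta))/\theta}\le Cd^{\gamma-\zeta}.$$
At most $M(1+\log M)^{l-1}$ tuples of $l$ positive integers have product at most $M\ge1$. Hence $N\le Cd^{\gamma-\zeta}(\log d)^C$, and Theorem 3.2(ii) applies. $\square$

### A.4 Proof of Theorem 3.5

Part (ii) follows from (i) and from the upper bound in Theorem 3.6, since $R_n(\rho,1)\le G_n(\rho)$. For (i), the uniform law on the cube $\{\pm d^{-1/2}\}^d$ gives the bound $cd^{p-\gamma}$, by Corollary 3.3. Put $q=p+1\ge2$ and $\Delta=2q-\gamma\in(0,2]$. It remains to obtain the other exponent in $\zeta_\theta$, which equals $q-\theta\Delta/(1+\theta)$.

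*The design.* Let
$$b=\lceil d^{\Delta/(2+2\theta)}\rceil,\qquad D=\lfloor d/b\rfloor,\qquad\ell=\lceil b^{1-2\theta}\rceil .$$
Both $b$ and $D$ tend to infinity, and $\ell<b$. Let $O$ be a uniformly random $b\times\ell$ matrix with orthonormal columns. Let $v_1,\dots,v_D$ be independent of $O$ and i.i.d. uniform on $\{\pm1\}^\ell$. Define
$$Z_{ij}=\sqrt{b/\ell}\,(Ov_j)_i,\qquad i\le b,\ j\le D,$$
and let the other $d-bD$ coordinates be independent signs. Then $|Z|^2=d$, $\mathbb EZ=0$ and $\mathbb EZZ^\top=I$.

*Tails.* For a unit vector $e\in\mathbb R^b$, put $\chi_e=(b/\ell)|O^\top e|^2$. The variable $|O^\top e|^2$ has law $\mathrm{Beta}(\ell/2,(b-\ell)/2)$, with $k$-th moment $\prod_{h=0}^{k-1}\frac{\ell+2h}{b+2h}$. Therefore, for integers $k\ge1$,
$$\|\chi_e\|_{L^k}\le\min\{b/\ell,\ 1+2k/\ell\}\le3k^{2\theta}.$$
Here the first term is used for $k\ge b$ and the second for $k\le b$.

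Given $O$, a unit marginal of $Z$ is a Rademacher sum. By the singular value decomposition of its $b\times D$ coefficient matrix, its conditional variance is a fixed convex combination of variables $\chi_e$ and the constant $1$. Khintchine's inequality bounds its $L^{2k}$ norm by $\sqrt{2k}\,\sqrt3\,k^\theta=\sqrt6\,k^{1/\beta}$. So the law of $Z/\sqrt d$ belongs to $\mathcal P_\beta$.

*Eigenvalues.* Choose disjoint sets $J_1,\dots,J_q\subset[D]$ of size $\lfloor D/q\rfloor$, and disjoint sets $I_3,\dots,I_q\subset[b]$ of size $\lfloor b/q\rfloor$. For $j_h\in J_h$ and $i_h\in I_h$, consider
$$g(z)=b^{-1/2}\Big(\sum_{i\le b}z_{ij_1}z_{ij_2}\Big)\prod_{h=3}^qz_{i_hj_h}.$$
There are $m\asymp D^qb^{q-2}\asymp d^q/b^2$ such polynomials. They are multilinear of degree $q$, and their coefficient vectors are orthonormal. Hence $K\succeq a_qd^{-q}\sum_gg(z)g(z')$.

On the design, $g(Z)=(\sqrt b/\ell)\langle v_{j_1},v_{j_2}\rangle\prod_{h\ge3}Z_{i_hj_h}$. Two distinct such functions are orthogonal in $L^2$. If their columns differ, flip the sign of a $v_j$ that occurs in only one of them. If only their rows differ, flip the sign of a row of $O$ that occurs in only one of them. Each flip preserves the law and negates the product.

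With $\psi$ the digamma function, $\log x-1/x\le\psi(x)\le\log x$. So $\mathbb E\log\chi_e=\log(b/\ell)+\psi(\ell/2)-\psi(b/2)\ge-2$. Jensen's inequality gives
$$\mathbb Eg(Z)^2=\frac b\ell\,\mathbb E\prod_{h=3}^q\chi_{e_{i_h}}\ge\exp(-2q)\frac b\ell\ge c\,b^{2\theta}.$$
Thus $\lambda_m\ge cb^{2\theta}d^{-q}$, and Proposition 4.4 yields
$$R_n(\rho,1)\ge c\min\{b^{2\theta}d^{-q},\ b^{-2}d^{q-\gamma}\}\asymp d^{-q+\theta\Delta/(1+\theta)}.\qquad\square$$

### A.5 Proof of Theorem 3.6

Put $q=p+1$ and $u=(\gamma+q)/3$. We use the operators $\Lambda,\hat\Lambda$, the level $\tau$ and the event $\Omega$ of Lemma C.2. Since $\gamma>2$, we have $\gamma>q$, so $\tau=o(d^{-q})$ and $\tau=o(d^{-u})$.

Let $(\hat\lambda_j,\hat e_j)$ be the eigenpairs of $\hat\Lambda$ with $\hat\lambda_j>0$. Solving the flow shows that the risk of $f_t$, given the covariates, is $\mathbf B_t+\mathbf V_t$, where
$$\mathbf B_t=\|\Lambda^{1/2}e^{-t\hat\Lambda}f_\star\|_{\mathcal H}^2,\qquad\mathbf V_t=\frac1n\sum_j(1-e^{-t\hat\lambda_j})^2\,\frac{\langle\hat e_j,\Lambda\hat e_j\rangle_{\mathcal H}}{\hat\lambda_j}.$$
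As $\mathcal P_2\subset\mathcal P_1$, it suffices to prove the lower bound on $\mathcal P_2$ and the upper bound on $\mathcal P_1$.

**Lower bound.** If $\gamma\le2p+1/2$, then $\zeta_{1/2}=\zeta_0$ and Corollary 3.3 suffices. Assume $\gamma>2p+1/2$, so that $p<u<q$.

*Step 1: a design with the eigenvalue $d^{-u}$.* Let $\rho_0$ be uniform on the cube, and put $J=\sum_{k\le p}\binom dk$. The characters $z^S$ are its eigenfunctions, with eigenvalues $\mu_{|S|}$ that depend only on $|S|$. For $q\le k\le2q$, the trace bound gives $\mu_k\le\kappa/\binom dk\le Cd^{-q}$. For $k>2q$, the characters are orthogonal to all polynomials of degree at most $2q$, so (2) with $Q=q$ gives the same bound. Thus $\lambda_{J+1}(\rho_0)\le Cd^{-q}$.

We next find $\rho_1\in\mathcal P_2$ with $\lambda_{J+1}(\rho_1)\ge cd^{-p}$.

- For $p\ge2$, take the uniform law on the sphere. By the Funk–Hecke formula, harmonics of degree $k$ have eigenvalue at least $a_kk!/\prod_{h=0}^{k-1}(d+2h)$; see the supplement of [1]. The polynomials of degree at most $p$ on the sphere span more than $J$ dimensions. Indeed, their restrictions to the cube span $J$ dimensions, and $x_1^2-x_2^2$ restricts to zero.
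- For $p=1$, put $k=\lfloor d/2\rfloor$ and $Z=(w,\varepsilon w)$, where $w$ is uniform on $\{\pm1\}^k$ and $\varepsilon$ is an independent sign. Append one more independent sign if $d$ is odd. This law is in $\mathcal P_2$, as one sees by conditioning on $\varepsilon$. The polynomial $g(z)=k^{-1/2}\sum_{i\le k}z_iz_{i+k}$ equals $\sqrt k\,\varepsilon$ on the design, and $1,z_1,\dots,z_d,g$ are orthogonal. Since $K\succeq a_0+a_1d^{-1}\langle z,z'\rangle+a_2d^{-2}g(z)g(z')$, we get $\lambda_{d+2}\ge c/d$.

The class $\mathcal P_2$ is convex, and $\lambda_{J+1}$ is continuous along the mixtures of $\rho_0$ and $\rho_1$. Hence some $\rho\in\mathcal P_2$ has $\lambda_{J+1}=d^{-u}$.

*Step 2: every time is bad.* Let $f_\star$ be the corresponding eigenvector of $\Lambda$, with $\|f_\star\|_{\mathcal H}=1$. Work on $\Omega$, where $\langle f_\star,\hat\Lambda f_\star\rangle_{\mathcal H}\le2d^{-u}$. For $t\le d^u$, projection onto $f_\star$ and Jensen's inequality give
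$$\mathbf B_t\ge d^{-u}\langle f_\star,e^{-t\hat\Lambda}f_\star\rangle_{\mathcal H}^2\ge d^{-u}\exp\big(-2t\langle f_\star,\hat\Lambda f_\star\rangle_{\mathcal H}\big)\ge e^{-4}d^{-u}.$$
By Lemma 4.3(ii), at least $cd^q$ indices satisfy $\lambda_j\ge cd^{-q}\ge3\tau$. For these, (5) gives $\hat\lambda_j\ge\lambda_j/3\ge\tau$ and $\langle\hat e_j,\Lambda\hat e_j\rangle_{\mathcal H}\ge\hat\lambda_j/3$. So for $t\ge d^u$,
$$\mathbf V_t\ge\frac cn\,d^q\,d^{2(u-q)}\asymp d^{-u}.$$
On $\Omega$, the conditional risk is therefore at least $cd^{-u}$ for all $t$ simultaneously. This gives $G_n(\rho)\ge cd^{-u}$.

**Upper bound.** Let $\rho\in\mathcal P_1$ and $t=d^u$. On $\Omega$ we have $\Lambda\preceq2\hat\Lambda+\tau I$. Since $\sum_j\hat\lambda_j\le\kappa$,
$$\mathbf B_t\le\frac1t+\tau,\qquad\mathbf V_t\le\frac2n\sum_j\min\{1,t^2\hat\lambda_j^2\}+\frac{\kappa t^2\tau}n .$$
The terms of $\Phi$ of degree at most $p$ give a kernel of rank at most $Cd^p$. Let $M$ be the Gram matrix of the remaining terms, divided by $n$. Weyl's inequality bounds the last sum by $Cd^p+t^2\|M\|_F^2$. The moment condition gives
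$$\mathbb E\|M\|_F^2\le\kappa^2/n+\kappa^2\,\mathbb E\langle X,X'\rangle^{2q}\le Cd^{-q}.$$
Off $\Omega$, the bound $\Lambda\preceq\kappa I$ gives $\mathbf B_t+\mathbf V_t\le\kappa+\kappa^2t^2/n\le Cn$, which contributes at most $C/n$ to the expectation. Hence
$$G_n(\rho)\le C\big(t^{-1}+d^{p-\gamma}+t^2d^{-q-\gamma}\big)\le C\big(d^{-u}+d^{p-\gamma}\big).\qquad\square$$

## B Proof of Theorems in Section 4

### B.1 Proof of Theorem 4.2

By Ky Fan's principle, we must bound $\mathbb E|\Pi\xi_A|^2$ for orthogonal projections $\Pi$ of rank $m$. It suffices to find a decomposition
$$\xi_A=U+V,\qquad\mathbb EUU^\top\preceq CI,\qquad\mathbb E|V|^2\le C|\partial A|.\tag{3}$$

An index $\alpha\in A$ with some $\alpha_i\ge2$ has the form $\eta+e_i$, where $\eta\in\partial A$ and $\eta_i\ge1$. There are at most $Q|\partial A|$ such indices. Their monomials have bounded second moments by (1) and Hölder's inequality, so we place them entirely in $V$. Only the multilinear indices $S\subset[d]$ remain. Below, $S$ ranges over the multilinear elements of $A$, and $R$ over those of $\partial A$.

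We use one elementary fact. If $\mathbb EWW^\top\preceq I$ and $H$ is square integrable, then
$$\sum_{i=1}^d\big(\mathbb E[W_iH]\big)^2=\sup_{|v|=1}\big(\mathbb E[\langle v,W\rangle H]\big)^2\le\mathbb EH^2.\tag{4}$$

**Case (SG).** Let $\varepsilon$ be an independent sign and $Y=\varepsilon Z/(2c_*L)$, with $c_*$ from Lemma C.1. Then $Y\preceq_{\rm cx}G/2$. Moreover $\Gamma_A(Z)\preceq2\Gamma_A(\varepsilon Z)=2D\,\Gamma_A(Y)D$ for a diagonal matrix $D$ of bounded norm. So it suffices to prove the theorem for $Y$.

Conditional expectations of $Y$ along a generating sequence of finite partitions are still dominated by $G/2$. They converge to $Y$ in every $L^k$, so their moment matrices converge. We may therefore assume that $Y$ has finite support, and we prove (3) for $\xi_A(Y)$. Convex domination ensures that (1) holds for $Y$.

Take the coupling of Lemma C.1 and put $W=G-Y$, so that $\mathbb E[WW^\top\mid Y]\preceq I$. Define
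$$U_S=\mathbb E[G^S\mid Y],\qquad V_S=Y^S-U_S .$$
The Gaussian monomials $G^S$ are orthonormal, and conditional expectation is a contraction. Hence $\mathbb EUU^\top\preceq I$.

For $i\in S$, let $S_{<i}$ and $S_{>i}$ be the elements of $S$ below and above $i$. Telescoping gives
$$G^S-Y^S=\sum_{i\in S}W_i\,G^{S_{<i}}\,Y^{S_{>i}} .$$
The map $(S,i)\mapsto(R,R',i)=(S\setminus\{i\},S_{<i},i)$ is injective, with $R\in\partial A$ and $R'\subset R$. Apply Cauchy–Schwarz, and then (4) conditionally on $Y$:
$$\sum_SV_S^2\le Q\sum_R\sum_{R'\subset R}\sum_{i=1}^d\Big(\mathbb E\big[W_i\,G^{R'}Y^{R\setminus R'}\mid Y\big]\Big)^2\le Q\sum_R\sum_{R'\subset R}\mathbb E\big[(G^{R'}Y^{R\setminus R'})^2\mid Y\big].$$
The last sum has at most $2^Q|\partial A|$ terms. Each has bounded expectation by Hölder's inequality. This proves (3).

**Case (P).** We use the classical Appell polynomials $P_S$ of $Z$, defined recursively by
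$$z^S=\sum_{R'\subset S}\mathbb E[Z^{S\setminus R'}]\,P_{R'}(z).$$
Taking expectations and derivatives in this identity, induction on $|S|$ shows the following. We have $P_\emptyset=1$, and $\mathbb EP_S(Z)=0$ for $S\ne\emptyset$. The derivative of $P_S$ in $z_i$ is $P_{S\setminus\{i\}}$ if $i\in S$, and zero otherwise. Applying (P) $k$ times therefore gives
$$\mathbb E\Big(\sum_{|S|=k}c_SP_S(Z)\Big)^2\le k!\,L^{2k}\sum_Sc_S^2 .$$
So $U_S=P_S(Z)$ satisfies $\mathbb EUU^\top\preceq CI$.

The remainder is $V_S=\sum_{R'\subsetneq S}\mathbb E[Z^{S\setminus R'}]P_{R'}(Z)$. To each pair $(S,R')$, assign $i=\min(S\setminus R')$ and $R=S\setminus\{i\}$. The triple $(R,R',i)$ determines the pair. Since $\mathbb EZZ^\top\preceq L^2I$, (4) gives
$$\sum_S\mathbb EV_S^2\le2^Q\sum_R\sum_{R'\subset R}\mathbb E[P_{R'}(Z)^2]\sum_{i=1}^d\big(\mathbb E[Z_iZ^{R\setminus R'}]\big)^2\le C|\partial A|.\qquad\square$$

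### B.2 Proof of Lemma 4.3

**(i)** Put $\varepsilon=\min\{1/2,\,c_0/(4C_0)\}$. Since $\partial^{Q+1}A=\emptyset$, there is a first $k\le Q$ with $|\partial^{k+1}A|\le\varepsilon|\partial^kA|$. The set $B=\partial^kA\subset A$ then satisfies
$$|B|\ge\varepsilon^Q|A|,\qquad|\partial B|\le\varepsilon|B| .$$
Let $m=\lfloor\varepsilon|B|\rfloor$. By Theorem 4.2, the $m$ largest eigenvalues of $\Gamma_B$ sum to at most $c_0|B|/2$. The others sum to at least $c_0|B|/2$, so $\lambda_{m+1}(\Gamma_B)\ge c_0/2$. Also $m+1>\varepsilon^{Q+1}|A|$. The claim follows from
$$K\succeq\Big(\min_{j\le Q}a_j\Big)\Big(\min_{\alpha\in A}\sigma^\alpha\Big)\langle\xi_B(z),\xi_B(z')\rangle .$$

**(ii)** Let $A_j$ consist of the multi-indices of degree at most $j$ supported in $[k]$. Then $\partial A_j=A_{j-1}$ and $k^j/j!\le|A_j|\le(2k)^j$. Jensen's inequality gives
$$\operatorname{tr}\Gamma_{A_j}\ge\frac1{j!}\,\mathbb E\Big(\sum_{i\le k}Z_i^2\Big)^j\ge\frac{(k/L)^j}{j!}.$$
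Apply (i) to $A_q$. $\square$

### B.3 Proof of Proposition 4.4

*Lower bound.* We use the hypercube argument of [1]. For $m$ with $\lambda_m>0$, put $a^2=\min\{\lambda_m^s/m,\ 1/(16n)\}$. The functions $a\sum_{j\le m}v_j\phi_j$, $v\in\{\pm1\}^m$, lie in $\mathcal B_s$. Neighboring sign vectors give Kullback–Leibler divergence $2na^2\le1/8$. Assouad's lemma gives $R_n(\rho,s)\ge\frac38ma^2$. Now maximize over $m$.

*An oracle inequality.* Let $\mathcal V\subset\mathcal H$ be a subspace of dimension $m$. Let $\hat f$ minimize $\sum_i(Y_i-g(X_i))^2+\kappa\|g\|_{\mathcal H}^2$ over $g\in\mathcal V$. We claim that, for every $f_\star\in L^2$,
$$\mathbb E\|\hat f-f_\star\|_{L^2}^2\le4\inf_{g\in\mathcal V}\Big\{\|g-f_\star\|_{L^2}^2+\frac\kappa n\|g\|_{\mathcal H}^2\Big\}+\frac{4m}n.\tag{$*$}$$
This is a leave-one-out argument, as in [21]. Take $n+1$ observations, and let $\mathbf f$ be the vector of values of $f_\star$. Let $M$ be the Gram matrix of the reproducing kernel of $\mathcal V$, and put $H=M(M+\kappa I)^{-1}$. Concavity gives $H_{ii}\le M_{ii}/(M_{ii}+\kappa)\le1/2$. The estimator fitted without observation $i$ has error
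$$\frac{-((I-H)\mathbf f)_i+\sum_{j\ne i}H_{ij}\epsilon_j}{1-H_{ii}}$$
at $X_i$. Averaged over the noise, the squared errors sum to at most $4|(I-H)\mathbf f|^2+4\operatorname{tr}H^2$. Here $\operatorname{tr}H^2\le m$. Since $H\mathbf f$ is the noiseless ridge fit, every $g\in\mathcal V$ satisfies
$$|(I-H)\mathbf f|^2\le\sum_i(g-f_\star)(X_i)^2+\kappa\|g\|_{\mathcal H}^2 .$$
Taking expectations and using exchangeability proves $(*)$.

*Upper bound.* Let $m$ be the number of $j$ with $\lambda_j^s\ge j/n$. Then both $m/n$ and $\lambda_{m+1}^s$ are at most $r_n(\lambda,s)$. In $(*)$, take $\mathcal V=\operatorname{span}(\phi_1,\dots,\phi_m)$ and $g=\sum_{j\le m,\ \lambda_j\ge1/n}f_j\phi_j$. The infimum is at most
$$\lambda_{m+1}^s+C\sum_jf_j^2\min\{1,(n\lambda_j)^{-1}\}\le\lambda_{m+1}^s+Cn^{-\min\{s,1\}}.$$

*Unknown design.* At the cost of a constant, assume that $n$ is large and that there are $2n$ observations. Form $\hat\Lambda$ from the first $n$, and let $\hat m$ be the number of $j$ with $\hat\lambda_j\ge j/n+\tau$. Let $\mathcal V$ be spanned by the top $\hat m$ eigenvectors. Compute $\hat f$ from the other $n$ observations, and apply $(*)$ conditionally on the first half.

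On $\Omega$, if $\hat m\ge1$, then (5) gives $\hat m/n\le\frac32\lambda_{\hat m}$. Hence $\hat m/n\le\frac32r_n(\lambda,1)$. Let $g$ be the $\mathcal H$-projection of $f_\star$ onto $\mathcal V$. Then $\|g\|_{\mathcal H}\le1$, and (5) gives
$$\|g-f_\star\|_{L^2}^2\le2\hat\lambda_{\hat m+1}+\tau\le2(\hat m+1)/n+3\tau .$$
Off $\Omega$, take $g=0$ and use $\hat m\le n$ to bound the conditional risk by $4\kappa+4$. $\square$

## C Assisting lemmas

Write $Y\preceq_{\rm cx}Y'$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for all convex $\varphi$. Let $G\sim N(0,I_d)$.

**Lemma C.1.** *(i)* ([15, Theorem 1.1]) *There is an absolute constant $c_*$ such that every centered vector satisfying (SG) with $L=1$ is dominated by $c_*G$ in the order $\preceq_{\rm cx}$.*

*(ii)* ([16, Proposition 3.3]) *Let $Y$ be centered and finitely supported, with $Y\preceq_{\rm cx}(1-\varepsilon)G$ for some $\varepsilon\in(0,1)$. Then $Y$ and $G$ can be coupled so that $\mathbb E[G\mid Y]=Y$ and each conditional law of $G$ given $Y$ has a log-concave density with respect to $N(0,I_d)$.*

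For the coupling in (ii), the Brascamp–Lieb variance inequality [19] gives
$$\mathbb E[(G-Y)(G-Y)^\top\mid Y]\preceq I .$$

Let $\Lambda=\mathbb E[K(X,\cdot)\otimes K(X,\cdot)]$ act on $\mathcal H$, and let $\hat\Lambda$ be its empirical version. The nonzero eigenvalues of $\Lambda$ are the nonzero $\lambda_j$, and $\langle g,\Lambda g\rangle_{\mathcal H}=\|g\|_{L^2}^2$.

**Lemma C.2.** *Let $\tau=C\kappa(\log n)/n$ with a large absolute constant $C$, and suppose that $\tau\le\lambda_1$. On an event $\Omega$ of probability at least $1-n^{-2}$,*
$$\tfrac12(\Lambda-\tau I)\preceq\hat\Lambda\preceq\tfrac12(3\Lambda+\tau I).\tag{5}$$

*Proof.* The operators $(\Lambda+\tau I)^{-1/2}\{K(X_i,\cdot)\otimes K(X_i,\cdot)-\Lambda\}(\Lambda+\tau I)^{-1/2}$ are independent and centered, with norm at most $\kappa/\tau$. Their second moments are dominated by $(\kappa/\tau)\Lambda(\Lambda+\tau I)^{-1}$. This operator has norm at most $\kappa/\tau$ and ratio of trace to norm at most $2\kappa/\tau$. By the operator Bernstein inequality [20], their average has norm at most $1/2$, except with probability $C(\kappa/\tau)e^{-cn\tau/\kappa}\le n^{-2}$. This norm bound is equivalent to (5). $\square$
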